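# Exact Sparse Recovery by a Sampled Super Greedy Algorithm under the Restricted Isometry Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Orthogonal Super Greedy Algorithm (OSGA) may need $K$ multiplications by the transpose of an $M\times N$ matrix $\Phi$, where $K\le M\le N$, to recover a $K$-sparse signal from $y=\Phi x$. We prove that for every $\delta<1$ there is a constant $C$ with the following property. If $\Phi$ satisfies the Restricted Isometry Property of order $CK$ with constant $\delta$, then a randomized variant of OSGA recovers any given $K$-sparse signal exactly, with probability at least $0.9$, in $(KN+K^\omega)\log^{O(1)}N$ operations of exact real arithmetic. Here $\omega$ is an exponent of matrix multiplication. The bound depends neither on $M$ nor on the sizes of the entries of $x$. Conversely, for random sign matrices with $N/K$ above an absolute constant, every algorithm must read $\Omega(KN/\log^2N)$ entries of $\Phi$.

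**Keywords:** Compressed Sensing; Orthogonal Super Greedy Algorithm; Restricted Isometry Property; Randomized Algorithm; Computational Complexity

## 1. Introduction

Compressed Sensing deals with the reconstruction of a signal $x\in\mathbb R^N$ from measurements $y=\Phi x\in\mathbb R^M$. The signal is assumed to be $K$-sparse, that is, to have at most $K$ nonzero entries. Greedy algorithms are popular for this task because they are cheap, and super greedy algorithms were introduced to make them cheaper still. In this paper we ask how small the cost of exact recovery can be made.

Throughout, $1\le K\le M\le N$, $N\ge3$, the columns of $\Phi$ are $\phi_1,\dots,\phi_N$, and $\|\cdot\|$ is the Euclidean norm. The matrix $\Phi$ has the Restricted Isometry Property (RIP) [3] of order $L$ with constant $\delta$ if

$$(1-\delta)\|z\|^2\le\|\Phi z\|^2\le(1+\delta)\|z\|^2\quad\text{for all $L$-sparse }z.\tag{1}$$

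For a set $\Lambda$ of indices, let $r(\Lambda)$ be the component of $y$ orthogonal to the columns indexed by $\Lambda$, and let $\rho(\Lambda)=\|r(\Lambda)\|$. An iteration of OSGA($s$) adds to $\Lambda$ the $s$ indices with the largest correlations $|\langle\phi_i,r(\Lambda)\rangle|$. The case $s=1$ is Orthogonal Matching Pursuit (OMP).

We first review the known costs. Liu and Temlyakov [10] gave a RIP condition for recovery by OSGA($s$), and Wang, Kwon and Shim [16] relaxed it. Wei and Ye [18] relaxed it further.

**Theorem 1** ([18]). *Let $2\le s\le K$. If $\Phi$ has the RIP of order $sK$ with $\delta<\sqrt s/(2\sqrt s+\sqrt K)$, then OSGA($s$) recovers every $K$-sparse signal within $K$ iterations.*

Zhang [20] showed that $O(K)$ iterations of OMP suffice when $\delta$ is a small absolute constant. Xu [19] and Wang, Kwon, Li and Shim [17] obtained similar results for OSGA. Xu also observed numerically that some rapidly decaying signals take $K$ iterations whatever $s$ is. For CoSaMP, Needell and Tropp proved the following.

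**Theorem 2** ([11]). *If $\Phi$ has the RIP of order $4K$ with $\delta\le0.1$ and $x$ is $K$-sparse, then the error of CoSaMP after $l$ iterations is at most $2^{-l}\|x\|$. In exact arithmetic it vanishes after $6(K+1)$ iterations.*

In all these methods an iteration costs at least $MN$ operations on a general matrix, so the resulting bounds for all signals are of order $KMN$ at best. The better bounds in [6, 8, 11] depend on the target accuracy or on the magnitudes of the entries of $x$. Even with $\Phi^*\Phi$ precomputed, the implementation of OMP in [12] uses order $K^2N$ operations.

Our approach keeps up to order $K$ iterations, but lets an iteration that selects $s$ indices read only about $s$ rows of $\Phi$. The batch size $s$ adapts to the signal.

**Algorithm: Sampled Orthogonal Super Greedy Algorithm (SOSGA)**

*Input:* $\Phi$, $y$, $\alpha=1-\delta$ and a budget $L$.

*Set:* $\Lambda:=\emptyset$, $s:=1$, and $\rho_{\rm ref}:=$ an estimate of $\rho(\Lambda)$.

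*Iteration:* Stop if the latest estimate of $\rho(\Lambda)$ is zero, or if the sum of all batch sizes, including the present $s$, exceeds $L$. Otherwise:

1. Estimate the $N$ correlations from $s\log^{O(1)}N$ randomly chosen rows of $\Phi$.
2. Add to $\Lambda$ the $s$ new indices with the largest estimates in absolute value (all remaining indices, if there are fewer).
3. Estimate $\rho(\Lambda)$. If the estimate is at most $(1-\alpha/400)\rho_{\rm ref}$, make it the new $\rho_{\rm ref}$ and set $s:=1$. Otherwise set $s:=2s$.

*Output:* An approximate least squares solution $\hat x$ supported on $\Lambda$.

The estimates are specified in Section 3. We charge one unit for an arithmetic operation, square root or comparison of real numbers, for drawing a random number, and for reading an entry of $\Phi$ or $y$. No preprocessing of $\Phi$ is assumed. Fix $\omega\in(2,3]$ such that two $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations; one may take $\omega=2.38$. Let $\sigma_K(y)$ be the minimum of $\|y-\Phi x\|$ over $K$-sparse $x$. Our main result is the following.

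**Theorem 3.** *For every $\delta\in(0,1)$ there is an integer $C=C(\delta)$ with the following property. Suppose that $\Phi$ has the RIP of order $CK$ with constant $\delta$. For each $y\in\mathbb R^M$, with probability at least $0.9$, SOSGA with budget $(C-1)K$ returns a $(C-1)K$-sparse $\hat x$ such that*

$$\|y-\Phi\hat x\|\le3\sigma_K(y).$$

*In particular, $\hat x=x$ if $y=\Phi x$ and $x$ is $K$-sparse. The number of operations is*

$$O_\delta\big((KN+K^\omega)\log^{O(1)}N\big).\tag{2}$$

When $N\ge K^{\omega-1}$, the whole recovery thus costs no more than one iteration of OSGA, up to logarithms. When $M$ exceeds $K$ by a large power of $\log N$, most of $\Phi$ is never read. Theorem 3 covers the matrices of Theorem 1 once $K$ exceeds an absolute constant (Remark 1).

We also give a much simpler algorithm. It loses only one logarithm in the term $KN$ and needs only the lower inequality in (1), but it uses ordinary orthogonalization.

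**Theorem 4.** *There is an absolute constant $C_1$ with the following property. Suppose that $\|\phi_i\|\le1$ for all $i$, and that $\|\Phi z\|^2\ge\alpha\|z\|^2$ for all $(C_1K/\alpha)$-sparse $z$, where $\alpha>0$ is given. For each $y$, with probability at least $1-1/N$, the algorithm of Section 4 returns an $O(K/\alpha)$-sparse $\hat x$ with $\|y-\Phi\hat x\|\le4\sigma_K(y)$, and $\hat x=x$ if $y=\Phi x$ with $x$ $K$-sparse. It uses $O(\alpha^{-1}KN\log N+\alpha^{-2}MK^2)$ operations.*

The term $KN$ cannot be improved by more than logarithmic factors.

**Theorem 5.** *There are absolute constants $c,C_2>0$ with the following property. Let $N\ge C_2K$, let $\Phi$ have independent uniform entries $\pm M^{-1/2}$, and let $x$ be the indicator of an independent uniform $K$-element set. An algorithm that is given $y=\Phi x$ and reads at most $cKN/\ln^2N$ entries of $\Phi$ finds $x$ with probability less than $1/2$. This holds even if it is adaptive, randomized and computationally unbounded.*

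Such a matrix has the RIP of order $L$ with constant $\delta$, with probability at least $0.9$, once $M$ exceeds a $\delta$-dependent multiple of $L\ln N$ [2]. For these $M$ and for $N\ge\max(C_2K,K^{\omega-1})$, the bound (2) is therefore optimal up to logarithms.

Several ingredients come from earlier work. Clarkson, Hazan and Woodruff [5] combined row sampling with multiplicative weights to solve convex problems to additive error $\varepsilon$, in time about $(M+N)/\varepsilon^2$. This is the closest predecessor of our results, and Section 4 builds on it. Sampling coordinates from a linear sketch goes back to [1, 7], sketched least squares to [14], and the use of fast multiplication in online elimination to work such as [15]. Lemma 1 plays the role of Zhang's induction [20]. What is new is exact recovery at a total cost that does not grow with the number of scales in $x$.

Section 2 contains the lemmas. Sections 3, 4 and 5 prove Theorems 3, 4 and 5.

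## 2. Preliminary Lemmas

In Sections 2–4, $x$ is a $K$-sparse vector attaining $\sigma=\sigma_K(y)$, and $T$ is its support. We write $\Phi_\Lambda$ and $x_\Lambda$ for restrictions to $\Lambda$. The symbol $\tilde O$ hides a fixed power of $\log N$ and a constant depending on $\delta$ and $\varepsilon$. For $\rho(\Lambda)>0$ put

$$\kappa(\Lambda)=\|x_{T\setminus\Lambda}\|_1^2/\rho(\Lambda)^2 .$$

This number will determine the batch size needed at $\Lambda$.

If $\Lambda\subset\Lambda'$, then $r(\Lambda')$ is orthogonal to $\Phi x_\Lambda$ and $\langle y,r(\Lambda')\rangle=\rho(\Lambda')^2$. Hence

$$\langle\Phi x_{T\setminus\Lambda},r(\Lambda')\rangle\ge\rho(\Lambda')\big(\rho(\Lambda')-\sigma\big).\tag{3}$$

In particular,

$$\kappa(\Lambda)\ge1/8\quad\text{if }\rho(\Lambda)>2\sigma\text{ and all }\|\phi_i\|^2\le2.\tag{4}$$

Suppose that $\|\Phi z\|^2\ge\alpha\|z\|^2$ for all $(|\Lambda|+K)$-sparse $z$, and that $\rho(\Lambda)\ge\sigma$. Writing $r(\Lambda)=y-\Phi z$ with $z$ supported on $\Lambda$, we get

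$$\|x_{T\setminus\Lambda}\|\le\|x-z\|\le\frac{\rho(\Lambda)+\sigma}{\sqrt\alpha}\le\frac{2\rho(\Lambda)}{\sqrt\alpha}.\tag{5}$$

A single value of $\kappa$ can be of order $K$. The next lemma shows that the sum over all scales is still of order $K$.

**Lemma 1.** *Let $\Lambda_1\subset\dots\subset\Lambda_p$ satisfy $\rho(\Lambda_{t+1})\le\theta\rho(\Lambda_t)$ with $\theta<1$, and $\rho(\Lambda_p)>\sigma$. Suppose that $\|\Phi z\|^2\ge\alpha\|z\|^2$ for all $(|\Lambda_p|+K)$-sparse $z$. Then*

$$\sum_{t=1}^p\kappa(\Lambda_t)\le\frac{4K}{\alpha(1-\theta)^2}.$$

**Proof:** Put $D_t=(T\cap\Lambda_{t+1})\setminus\Lambda_t$ for $t<p$, and $D_p=T\setminus\Lambda_p$. These sets are disjoint, and $T\setminus\Lambda_t=\bigcup_{u\ge t}D_u$. By (5), $\|x_{D_u}\|_1\le2\rho(\Lambda_u)\sqrt{|D_u|/\alpha}$. The Cauchy–Schwarz inequality gives

$$\kappa(\Lambda_t)\le\frac4\alpha\Big(\sum_{u\ge t}\theta^{u-t}\sqrt{|D_u|}\Big)^2\le\frac4{\alpha(1-\theta)}\sum_{u\ge t}\theta^{u-t}|D_u|.$$

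Sum over $t$ and use $\sum_u|D_u|\le K$. ∎

A matrix $G$ is an *$\eta$-embedding* of a subspace if $(1-\eta)\|v\|\le\|Gv\|\le(1+\eta)\|v\|$ on that subspace. The next lemma is known. Part (a) follows from the concentration and net arguments of [2]. Part (b) follows by applying [9, Theorem 3.1] to the nets, with the subsampled Hadamard matrices of [13].

**Lemma 2.** *Let $d\ge1$ and $0<\eta<1/2$. Consider at most $e^d$ subspaces of $\mathbb R^M$, each of dimension at most $d$.*

*(a) A scaled random sign matrix with $\eta^{-O(1)}d$ rows is an $\eta$-embedding of all of them with probability at least $1-e^{-d}$.*

*(b) There is a random matrix with at most $\eta^{-O(1)}d\log^4(2M)$ rows that is an $\eta$-embedding of all of them with probability at least $0.99$. It does not depend on the subspaces, and it can be generated and applied in $O(M\log 2M)$ operations.*

Computing the residual after every iteration would be too expensive. Instead we extract a sparse, nearly unbiased substitute for it from a few linear measurements. These measurements must be chosen in advance, and many of them must be computable at once.

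**Lemma 3.** *Let $0<\varepsilon<1$. After a random setup that takes $\tilde O(M)$ operations and succeeds with probability at least $0.99$, one can draw independent "samplers" with the following properties.*

*(a) A sampler is a random matrix $S$ with $\tilde O(1)$ rows. Any $n$ samplers can be drawn, and applied together to a vector of $\mathbb R^M$, in $\tilde O(M+n)$ operations.*

*(b) From $Sr$ one computes, in $\tilde O(M)$ operations, an $\tilde O(1)$-sparse vector $g$. For every $r$ with $\|r\|\le1$ and every $\phi\in\mathbb R^M$,*

$$\|\mathbb Eg-r\|\le\varepsilon,\qquad\mathbb E\langle\phi,g\rangle^2\le V\|\phi\|^2,\qquad V=\tilde O(1).$$

**Proof:** Put $I=\lceil\log_2(2\sqrt M/\varepsilon)\rceil$, $\eta=\varepsilon/(32I)$ and $B=4/\eta^5$. For each level $\tau\in\{2^{-1},\dots,2^{-I}\}$ define

$$h_\tau(v)=\operatorname{sign}(v)\min\{\tau,(|v|-\tau)_+\},$$

and apply it to vectors entrywise. For $|v|\le1$ we have $|v-\sum_\tau h_\tau(v)|\le2^{-I}$. Hence $\|r-\sum_\tau h_\tau(r)\|\le\varepsilon/2$. It suffices to produce, for each level, a $B$-sparse vector $g_\tau$ with

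$$\|\mathbb Eg_\tau-h_\tau(r)\|\le16\eta,\qquad\mathbb E\langle\phi,g_\tau\rangle^2\le B\|\phi\|^2.\tag{6}$$

Then $g=\sum_\tau g_\tau$ satisfies (b) with $V=I^2B$. Fix $\tau$.

*Setup.* Let $m=\lceil\eta^4/\tau^2\rceil$ and $D=\lceil\eta^{-2}\ln(100IM)\rceil$. Choose $D$ partitions of $\{1,\dots,M\}$ into $m$ labelled classes, with all labels independent and uniform. We require the following property:

(∗) Whenever at most $\eta m$ classes are marked in each partition, fewer than $m/\eta^2$ indices lie in a marked class for more than $2\eta D$ of the partitions.

Let $b=\lceil m/\eta^2\rceil$. By Hoeffding's inequality, a given marking and a given set of $b$ indices violate (∗) with probability at most $e^{-2\eta^2Db}$. There are at most $2^{Dm}M^b$ choices, and $m\le\eta^2b$. So (∗) fails with probability at most $(Me^{-\eta^2D})^b\le1/(100I)$. From now on we assume it at all levels.

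Number the elements of each class and pad the class with zero coordinates to a size that is a power of two. Its Walsh coefficients are $\sum_jr_j\chi(j)$, where $\chi$ is a Walsh character. The fast Walsh transform computes all these coefficients, for all classes, partitions and levels, in $\tilde O(M)$ operations.

*The sampler.* Choose a uniform partition, a uniform class $c$ in it, and $\tilde O(1)$ independent uniform characters $\chi$ of that class. The corresponding Walsh coefficients are the entries of $Sr$ at this level. This proves (a).

For $j\in c$, a sampled coefficient multiplied by $\chi(j)$ has mean $r_j$ and second moment $\|r_c\|^2$. Let $\hat r_j$ be the median of $O(\log(M/\eta))$ averages, each of $\lceil4B/\eta^4\rceil$ such products. Call $c$ *heavy* if $\|r_c\|^2>\tau^2B/\eta^2$. If $c$ is not heavy, the inequalities of Chebyshev and Hoeffding give

$$|\hat r_j-r_j|\le\eta\tau\quad\text{for all }j\in c,\tag{7}$$

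except with probability $\eta/\sqrt M$.

Let $o_c$ be the vector $h_\tau(\hat r)$, supported on $c$, if it has at most $B$ nonzero entries. Otherwise let $o_c=0$. Put $g_\tau=m\,o_c$. Always $\|o_c\|^2\le B\tau^2$, and $m\tau^2\le1$. The Cauchy–Schwarz inequality on each class therefore gives the second inequality in (6).

*The mean.* The vector $\mathbb Eg_\tau-h_\tau(r)$ is the average over the partitions $P$ of

$$e_P=\sum_{c\in P}\mathbb Eo_c-h_\tau(r).$$

Let $J=\{j:|r_j|\ge\tau/2\}$, so $|J|\le4/\tau^2$. Call a class *crowded* if it contains more than $B$ elements of $J$. Each partition has at most $\eta m$ crowded classes. Let $J_P$ be the set of elements of $J$ in crowded classes of $P$.

We first bound $e_P$ outside $J_P$. Consider a class that is not heavy, and suppose that (7) holds. Then $o_c$ and $h_\tau(r)$ vanish outside $J$, and they differ by at most $\eta\tau$ on $J\setminus J_P$. Over all such classes this contributes at most $2\eta$ to the norm. The failure of (7) contributes at most $2\tau\eta/\sqrt M$ to each entry, hence at most $\eta$ to the norm.

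There are at most $\eta^2/(B\tau^2)$ heavy classes. On each of them, both $\mathbb Eo_c$ and the part of $h_\tau(r)$ outside $J_P$ have squared norm at most $B\tau^2$. So the heavy classes contribute at most $2\eta$. In total, $e_P$ has norm at most $5\eta$ outside $J_P$.

On $J_P$ the entries of $e_P$ are at most $2\tau$ in absolute value. If $m=1$, no class is crowded. If $m\ge2$, then $m\le2\eta^4/\tau^2$. By (∗), all but $2\eta^2/\tau^2$ indices then lie in $J_P$ for at most a fraction $2\eta$ of the partitions. The average of these parts of the vectors $e_P$ thus has norm at most

$$2\tau\cdot2\eta\sqrt{|J|}+2\tau\sqrt{2\eta^2/\tau^2}\le11\eta.$$

This proves (6). ∎

The last lemma supplies measurements of an approximate residual while columns are being selected adaptively. Its error is relative to the current residual, however small that is.

**Lemma 4.** *Let $0<\varepsilon<1$, let $n=O(N)$ be a power of two, and let $L\le n$. Suppose that any set of at most $L$ columns of $\Phi$ is linearly independent. Let $S_1,\dots,S_n$ be matrices with $\tilde O(1)$ rows that can be applied together to a vector in $\tilde O(M+n)$ operations.*

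*Consider a process that starts from $\Lambda_0=\emptyset$. At step $t\le n$ it receives a report and then forms $\Lambda_t$ by adding at most one index to $\Lambda_{t-1}$, subject to $|\Lambda_t|\le L$. The index may depend on all reports so far.*

*There is a randomized procedure, using $\tilde O(Mn+n^\omega)$ operations in total, with the following behaviour with probability at least $0.95$. For every $t$ the report is $(S_tr_{t-1},\hat\rho_t)$, where*

$$\|r_{t-1}-r(\Lambda_{t-1})\|\le\varepsilon\rho(\Lambda_{t-1}),\qquad|\hat\rho_t-\rho(\Lambda_{t-1})|\le\varepsilon\rho(\Lambda_{t-1}).\tag{8}$$

*At the end it returns $\hat x$ supported on $\Lambda_n$ with $\|y-\Phi\hat x\|\le(1+\varepsilon)\rho(\Lambda_n)$. For given $\Phi$ and $y$, the quantities $r_{t-1}$ and $\hat\rho_t$ depend only on the procedure's own random choices and on $\Lambda_0,\dots,\Lambda_{t-1}$.*

**Proof:** Put $\eta_0=\varepsilon^2/40$ and $\eta=\eta_0/\log_2(2n)$. By Lemma 2(b), with probability $0.99$ a fast matrix $F$ with $\tilde O(n)$ rows is an $\eta_0$-embedding of all spaces $\operatorname{span}(y,\Phi_J)$ with $|J|\le L$.

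*Definition of $r_t$.* For $1\le t<n$, let $k=k(t)$ be the largest power of two dividing $t$, and let $a=t-k$. Let $\Psi_t$ consist of the columns added at steps $a+1,\dots,t$. Let $G_t=G'_tF$, where $G_t'$ is an independent scaled sign matrix with $\tilde O(k)$ rows. Let $Q_0$ be the identity, and define

$$Q_t=Q_a-Q_a\Psi_t\,(G_tQ_a\Psi_t)^\dagger\,G_tQ_a,\qquad r_t=Q_ty.\tag{9}$$

Thus $Q_tv=Q_a(v-\Psi_tz)$, where $z$ minimizes $\|G_tQ_a(v-\Psi_tz)\|$. By induction, $Q_tv-v$ lies in the span of $\Phi_{\Lambda_t}$.

*Accuracy.* The operator $Q_a$ is independent of $G'_t$. By Lemma 2(a) and a union bound, with probability $0.99$ each $G'_t$ is an $\eta$-embedding of all spaces

$$FQ_a\operatorname{span}(y,\Phi_J),\qquad|J|\le2k(t).$$

Since all sets $J$ are covered, it does not matter how later columns are chosen.

Let $\beta=(1+\eta)/(1-\eta)$, and let $\nu(t)$ be the number of ones in the binary expansion of $t$. We claim that, for $v\in y+\operatorname{span}\Phi_J$ with $|J|\le k(t)$,

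$$\|FQ_tv\|\le\beta^{\nu(t)}\min_z\|F(v-\Phi_{\Lambda_t}z)\|.\tag{10}$$

The embedding property gives $\|FQ_tv\|\le\beta\|FQ_a(v-\Psi_tz)\|$ for every $z$. If $a=0$, this is (10). If $a>0$, then $k(a)\ge2k(t)$, and $v-\Psi_tz-y$ is a combination of at most $2k(t)$ columns. So (10) at time $a$ applies to $v-\Psi_tz$, and the claim follows by induction.

Taking $v=y$ gives

$$\|r_t\|\le e^{6\eta_0}\rho(\Lambda_t)\le(1+\varepsilon^2/3)\rho(\Lambda_t).$$

Since $r_t-r(\Lambda_t)$ is orthogonal to $r(\Lambda_t)$, the first inequality in (8) follows. Put $\hat\rho_t=\|H_tFr_{t-1}\|$, where $H_t$ is a further independent scaled sign matrix with $\tilde O(1)$ rows. With probability $0.99$ every $H_t$ is an $\eta_0$-embedding of the line through $Fr_{t-1}$, which gives the second inequality. For $\hat x$ take the minimizer of $\|F(y-\Phi z)\|$ over $z$ supported on $\Lambda_n$.

*Cost.* Stack $F$ and $S_1,\dots,S_n$ into a matrix $X$ with $\tilde O(n)$ rows. Compute $Xy$ at the start, and $X\phi_i$ when $i$ is added. This costs $\tilde O(n(M+n))$. Every matrix with $M$ columns used below has the form $AX$, and only $A$ is stored. From now on include the rows of $H_tF$ in $S_t$.

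We process dyadic intervals $(a,a+k]$ recursively, starting from $(0,n]$. On entering an interval we hold

$$S_tQ_a\quad(a<t\le a+k),\qquad G_tQ_a\quad(a<t<a+k).$$

These have $\tilde O(k)$ rows in total, because $\sum_{a<t<a+k}k(t)\le k\log_2k$.

If $k=1$, we compute the report from $S_{a+1}Q_ay$. Otherwise we first process the left half. We then put $t=a+k/2$ and update the rows $Y$ needed for the right half by (9):

$$YQ_t=YQ_a-(YQ_a\Psi_t)(G_tQ_a\Psi_t)^\dagger(G_tQ_a).$$

On the events above, $G_tQ_a\Psi_t$ has full column rank, since the selected columns are independent. Its pseudoinverse therefore comes from inverting a positive definite matrix of order at most $k$. (If a division by zero occurs, we abort.) The update costs $\tilde O(nk^{\omega-1})$ by block multiplication. There are $n/k$ intervals of length $k$, so all updates cost $\tilde O(n^\omega)$. The same bound holds for computing $\hat x$. ∎

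## 3. Proof of Theorem 3

Put

$$\alpha=1-\delta,\qquad\varepsilon=\alpha/10^4,\qquad C=1+\lceil16\cdot10^6/\alpha^3\rceil,\qquad L=(C-1)K.$$

We have not tried to optimize these constants.

*Implementation.* Let $n$ be the least power of two exceeding $3L$. Each $S_t$ consists of $b=O(\log(nN))$ groups of $\lceil32V/\varepsilon^2\rceil$ independent samplers from Lemma 3. We run SOSGA as the process in Lemma 4. The first step supplies the initial estimate. An iteration with batch size $s$ takes $2s+1$ steps: $s$ steps for sampling, during which nothing is added, $s$ steps for adding indices, and one step for the new estimate of $\rho(\Lambda)$.

At a sampling step $t$, we apply Lemma 3(b) to $r_{t-1}/(2\hat\rho_t)$ and double the outputs. By (8), this input has norm at most one, and the mean of each doubled output is within $5\varepsilon$ of

$$u=r(\Lambda)/\rho(\Lambda).$$

For $l\le b$, let $g^{(l)}$ be the average of the doubled outputs of the $l$-th group over the $s$ sampling steps. The estimate of the $i$-th correlation is

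$$c_i=\operatorname{median}_{l\le b}\langle\phi_i,g^{(l)}\rangle.$$

Each $g^{(l)}$ is $\tilde O(s)$-sparse, so all $c_i$ are found from $\tilde O(s)$ rows of $\Phi$ in $\tilde O(sN)$ operations. The batch sizes add up to at most $L$, and $M\le N$. Together with Lemma 4, this proves (2).

*Accuracy of the estimates.* Condition on the setup of Lemma 3, the random choices of Lemma 4, and the samplers of earlier steps. This fixes the inputs of all $s$ sampling steps, while their samplers remain independent. Suppose that the setup succeeded and that these inputs satisfy (8).

The vectors $g^{(l)}$ are then independent, with a common mean $v$ such that $\|v-u\|\le5\varepsilon$. Since $\|\phi_i\|^2\le2$, the variance of $\langle\phi_i,g^{(l)}\rangle$ is at most $\varepsilon^2/(4s)$. The inequalities of Chebyshev and Hoeffding give

$$|c_i-\langle\phi_i,v\rangle|\le\varepsilon/\sqrt s\quad\text{for all }i,\tag{11}$$

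except with probability $1/(100n)$. Hence, with probability at least $0.9$, the conclusions of both lemmas hold and (11) holds in every iteration. We assume this from now on.

Put $a=\Phi^*u$, which vanishes on $\Lambda$, and write $\|a\|_{(s)}=\max_{|J|\le s}\|a_J\|$. By (1) and (11),

$$\|c-a\|_{(s)}\le\varepsilon+5\sqrt2\,\varepsilon\le9\varepsilon.$$

The selected batch $\Gamma$ therefore satisfies

$$\|a_\Gamma\|\ge\|a\|_{(s)}-18\varepsilon.\tag{12}$$

*Progress.* Call the iterations that use one value of $\rho_{\rm ref}$ a *phase*, and let $\Lambda^0$ be the index set at its start. By (8), the test in step 3 is passed if $\rho(\Lambda)\le(1-\alpha/200)\rho(\Lambda^0)$. It is passed only if $\rho(\Lambda)\le(1-\alpha/500)\rho(\Lambda^0)$.

We claim that an iteration ends its phase if it starts from a set $\Lambda$ with $\rho:=\rho(\Lambda)>2\sigma$ and has $s\ge4\kappa(\Lambda^0)$.

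The phase has not yet ended, so $\rho\ge\rho(\Lambda^0)/2$. Hence $\|x_{T\setminus\Lambda}\|_1\le\sqrt s\,\rho$. Apart from its $s$ largest entries, $a$ has entries of size at most $\|a\|_{(s)}/\sqrt s$. Using (3) and (5), we obtain

$$\frac\rho2\le\langle x_{T\setminus\Lambda},a\rangle\le\|a\|_{(s)}\Big(\|x_{T\setminus\Lambda}\|+\frac{\|x_{T\setminus\Lambda}\|_1}{\sqrt s}\Big)\le\frac{3\rho}{\sqrt\alpha}\|a\|_{(s)}.$$

By (12), $\|a_\Gamma\|\ge\sqrt\alpha/7$. Since $\|\Phi_\Gamma\|^2\le2$, the projection of $u$ onto the span of $\Phi_\Gamma$ has squared norm at least $\alpha/98$. Thus $\rho(\Lambda\cup\Gamma)\le(1-\alpha/200)\rho$, which proves the claim.

*Termination.* Suppose that the final set satisfies $\rho(\Lambda)>2\sigma$. Then the algorithm was stopped by the budget. Let $\Lambda_1,\dots,\Lambda_p$ be the sets at the starts of the phases, including the last, unfinished one.

By the claim and (4), every batch size reached in phase $t$ is at most $8\kappa(\Lambda_t)$. This includes the final batch size, which was not used. The sizes double within a phase, so Lemma 1 with $\theta=1-\alpha/500$ bounds the sum of all of them by

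$$16\sum_t\kappa(\Lambda_t)\le16\cdot10^6K/\alpha^3\le L.$$

This contradicts the stopping rule.

Hence $\rho(\Lambda)\le2\sigma$, and Lemma 4 gives $\|y-\Phi\hat x\|\le3\sigma$. If $y=\Phi x$ with $x$ $K$-sparse, then $\hat x-x$ is a $CK$-sparse vector in the kernel of $\Phi$. By (1) it is zero. ∎

**Remark 1.** Let $\delta_L$ be the least constant in (1), and let $C=C(1/2)$. Under the hypothesis of Theorem 1, $\delta_{CK}\le1/3$ if $s\ge C$. If $s<C$, the inequality $\delta_{CK}\le C\delta_{2K}$ of [11, Corollary 3.4] gives $\delta_{CK}\le C\sqrt{C/K}$. So Theorem 3 applies whenever $K\ge4C^3$.

**Remark 2.** The residual of an output can be computed in $O(MK)$ operations. Keeping the best of $O(\log N)$ independent runs raises the success probability to $1-1/N$ within the bound (2).

**Remark 3.** For $M=N=K$ and $\Phi$ close to the identity, recovery is the exact solution of a dense linear system. A smaller exponent in the term $K^\omega$ would thus give a faster solver for such systems. We do not prove a lower bound for this term.

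## 4. Proof of Theorem 4

We use the function

$$f(t)=1+t+t^2/2\quad(t\ge0),\qquad f(t)=1/f(-t)\quad(t<0),$$

whose logarithm is Catoni's influence function [4]. Since $(1+t+t^2/2)(1-t+t^2/2)\ge1$, for all real $t$ we have

$$f(t)\le1+t+t^2/2,\qquad1/f(t)\le1-t+t^2/2.\tag{13}$$

The algorithm starts from $\Lambda=\emptyset$ and maintains $r=r(\Lambda)$ by Gram–Schmidt orthogonalization. A phase starting from $\Lambda^0$ consists of rounds of sizes $s=1,2,4,\dots$. It ends as soon as $\|r\|\le\rho(\Lambda^0)/2$, even in the middle of a round. The algorithm stops when $r=0$, or before a round that would make the sum of all sizes exceed $L=\lceil9216K/\alpha\rceil$. It returns the least squares solution on $\Lambda$.

**A round of size $s$.** Put $\lambda=s^{-1/2}$. Give weight $w_\psi=1$ to each of the $2N$ signed columns $\psi=\pm\phi_i$. Repeat the following $\lceil8s\ln(2N)\rceil$ times.

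1. Put $u=r/\|r\|$. Draw a row index $j$ with probability $u_j^2$. Independently, draw a signed column $\psi^*$ with probability proportional to its weight.
2. Multiply every $w_\psi$ by $f(\lambda\psi_j/u_j)$.
3. If $\langle\psi^*,u\rangle>\lambda$, add the index of $\psi^*$ to $\Lambda$ and update $r$.

**Proof:** Adding $\psi^*$ multiplies $\|r\|^2$ by at most $1-\langle\psi^*,u\rangle^2\le1-1/s$. A round therefore adds at most $s\ln4+1\le3s$ indices, and $|\Lambda|\le3L$. We choose $C_1$ so that $3L+K\le C_1K/\alpha$. Apart from orthogonalization, each repetition reads one row and one column and costs $O(N)$. The total cost is $O(LN\log N+ML^2)$.

Consider a phase with $\rho_0:=\rho(\Lambda^0)>4\sigma$, and a round in it with $s\ge144\kappa(\Lambda^0)$. Let $q$ be the probability distribution that gives the signed column $\operatorname{sign}(x_i)\phi_i$ mass proportional to $|x_i|$, for $i\in T\setminus\Lambda^0$. While the phase lasts, (3) gives

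$$\sum_\psi q_\psi\langle\psi,u\rangle\ge\frac{\rho_0/4}{\|x_{T\setminus\Lambda^0}\|_1}\ge3\lambda.\tag{14}$$

Put $W=\sum_\psi w_\psi$ and $Z=\prod_\psi w_\psi^{-q_\psi}$, so that $WZ\ge1$. Primes denote values after one repetition, and expectations are conditional on the past. The variable $\psi_j/u_j$ has mean $\langle\psi,u\rangle$ and second moment at most one. Let

$$A=\sum_{\psi:\ \langle\psi,u\rangle>\lambda}\frac{w_\psi}W\langle\psi,u\rangle^2.$$

Then $\sum_\psi(w_\psi/W)\langle\psi,u\rangle\le\lambda+A/\lambda$. By (13),

$$\mathbb EW'\le(1+\tfrac32\lambda^2+A)W,\qquad\mathbb E\|r'\|^2\le(1-A)\|r\|^2.$$

The two draws are independent, so

$$\mathbb E\,W'\|r'\|^2\le(1+\tfrac32\lambda^2)W\|r\|^2.$$

The arithmetic–geometric mean inequality, (13) and (14) give

$$\mathbb EZ'\le Z\sum_\psi q_\psi\big(1-\lambda\langle\psi,u\rangle+\tfrac12\lambda^2\big)\le(1-\tfrac52\lambda^2)Z.$$

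Let $Y=\sqrt{WZ}\,\|r\|$ while the phase lasts, and $Y=0$ afterwards. By the Cauchy–Schwarz inequality, $\mathbb EY'\le e^{-\lambda^2/2}Y$. At the start of the round $Y\le\sqrt{2N}\rho_0$, and $Y>\rho_0/2$ while the phase lasts. By Markov's inequality, the round fails to end the phase with probability at most $2(2N)^{-7/2}$.

There are at most $N+1$ phases. Thus, with probability at least $1-1/N$, no phase with $\rho_0>4\sigma$ survives its first round with $s\ge144\kappa(\Lambda^0)$. By (4), the sizes reached in such a phase add up to at most $576\kappa(\Lambda^0)$.

Suppose that the final residual exceeded $4\sigma$. Lemma 1 with $\theta=1/2$ would then bound the sum of all sizes reached by $9216K/\alpha\le L$, so the algorithm could not have stopped. This proves the error bound. Exact recovery follows as in Section 3. ∎

## 5. Proof of Theorem 5

By fixing its random choices, we may assume that the algorithm is deterministic. We may also assume that it reads no entry twice and outputs a $K$-element set. Rescale the entries of $\Phi$ to $\pm1$. Let $T$ be the support of $x$, and call its columns *planted*. Put $\tau=\lfloor c_1K/\ln^2N\rfloor$, where $c_1$ is a small absolute constant, and $\theta=e^{-40}/16$.

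We *open* a column just before the algorithm reads its $(\tau+1)$-st entry from that column. At the end we also open the columns in the output. Opening a column records whether it is planted. If $c$ is small and $C_2$ is large, the number of opened columns is at most

$$(c/c_1)N+K\le\theta N.$$

Let $E$ be the event that $\lceil K/4\rceil$ planted columns are opened. Success implies $E$, and we stop the experiment as soon as $E$ occurs.

*The true law $\mathbb P$.* Call a reading in a planted column *early* if the column is not yet open, and *late* otherwise. For each row $j$, take independent signs $\xi_{j1},\dots,\xi_{jK}$ and let $y_j$ be their sum. Answer the late readings in row $j$ from the front of this sequence, and the early readings from the back. Answer all other readings with independent fair signs. By exchangeability, this gives the correct joint law of $T$, $y$ and the answers.

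Suppose that a row has had $l$ late answers, and $u$ early answers with sum $v$. Then $l<K/4$. Let $z$ be the sum of the remaining $w=K-l-u$ signs. It is determined by $T$, $y$ and the answers so far. The next answer in a planted column of this row has mean $\mu=z/w$.

*A comparison law $\mathbb Q$.* Keep the law of $(T,y)$; note that $T$ and $y$ are independent. Answer early readings with fair signs as well. Answer a late reading with a sign of mean

$$\nu=\frac{y_j-(\text{sum of the previous late answers in row }j)}{K-l}=\frac{z+v}{K-l}.$$

Under $\mathbb Q$, the answers do not depend on which unopened columns are planted. Opening columns is therefore sampling without replacement, and

$$\mathbb Q(E)\le2^K\theta^{K/4}=e^{-10K}.\tag{15}$$

*The divergence.* Put $\ell=2\ln(20MK^2)$. We also stop the experiment before any reading in a planted column at which one of the inequalities

$$z^2\le\ell w,\qquad v^2\le\ell u,\qquad(z+v)^2\le\ell(K-l)\tag{16}$$

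fails. Under $\mathbb P$, each of $z$, $v$ and $z+v$ is a sum of consecutive terms $\xi_{ji}$. By Hoeffding's inequality and a union bound over at most $MK^2$ such sums, this stop occurs with probability at most $0.1$. Let $E'$ be the event that $E$ occurs without such a stop.

Let $\mathcal D$ be the Kullback–Leibler divergence of $\mathbb P$ from $\mathbb Q$ for the stopped experiment. We claim that $\mathcal D\le K$. If $\tau=0$, there are no early readings and $\mathcal D=0$. Otherwise $K\ge3\ell$ when $c_1$ is small, and (16) gives $\nu^2\le1/2$.

The divergence of a sign of mean $\mu$ from a sign of mean $\nu$ is at most $(\mu-\nu)^2/(1-\nu^2)$. An early reading thus contributes at most $\mu^2\le\ell/w$. For a late reading, $\mu-\nu=(u\mu-v)/(K-l)$, so by (16) its contribution is at most

$$\frac{4(u^2\ell/w+u\ell)}{(K-l)^2}=\frac{4\ell u}{w(K-l)}\le\frac{6\ell u}{wK}.$$

Let $u_j$ be the final number of early readings in row $j$. Within a row, $w$ takes each value at most once. The late readings therefore contribute at most $6\ell u_j(1+\ln K)/K$.

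If $u_j\le K/4$, then $w\ge K/2$ throughout, and the early readings contribute at most $2\ell u_j/K$. Otherwise they contribute at most $\ell(1+\ln K)\le4\ell u_j(1+\ln K)/K$.

Each planted column has at most $\tau$ early readings, so $\sum_ju_j\le K\tau$. The chain rule gives

$$\mathcal D\le10\ell(1+\ln K)\tau\le K,$$

provided $c_1$ is small enough.

By the data processing inequality, $\mathcal D\ge\mathbb P(E')\ln(1/\mathbb Q(E'))-\ln2$. With (15) this gives

$$\mathbb P(E')\le\frac{K+\ln2}{10K}<0.2.$$

The algorithm therefore succeeds with probability less than $0.3$. ∎

## 6. Conclusion

Super greedy algorithms were designed to save work by using fewer iterations. We have shown that a saving is available for every sparse signal if the batch size adapts to the signal and each iteration reads a number of rows nearly proportional to its batch size. Under the RIP of order $C(\delta)K$, randomized exact recovery then costs $KN+K^\omega$ operations up to logarithms. By Theorem 5, the first term is necessary up to logarithms.

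These are counts of exact arithmetic operations, and the constants in our proofs are large. We have not studied rounding errors, and we do not know whether a deterministic algorithm can achieve the same bound.
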